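# A Short Proof of the Hardness of Approximating Max k-Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

Kann, Khanna, Lagergren, and Panconesi showed that it is NP-hard to approximate Max $k$-Cut with relative error less than $1/(34(k-1))$. We give a shorter proof, valid for every $k\ge 2$, which also replaces 34 by 25.5.

The reduction starts from Max Cut and turns each edge into a weighted $k$-clique. Its analysis rests on one counting inequality, which is the same for even and odd $k$. Like the original proof, ours takes the $17/16$ hardness of Max Cut as its starting point.

## 1 Introduction

Suppose that a set of transmitters must share $k$ radio channels, and that each pair of transmitters incurs a known cost when both use the same channel. If we view channels as colors and costs as edge weights, then avoiding as much cost as possible is the following problem.

**Max $k$-Cut**

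**Input:** A graph with positive edge weights.

**Goal:** Color the vertices with $k$ colors so that the edges joining vertices of different colors have the largest possible total weight.

The case $k=2$ is Max Cut. A random coloring has expected relative error at most $1/k$, and semidefinite programming improves this only by a lower-order term as $k$ grows [FJ97]. Kann, Khanna, Lagergren, and Panconesi [KKLP97, Theorem 1] showed that the order $1/k$ is correct: a relative error below $1/(34(k-1))$ is NP-hard to achieve.

Their proof, for even $k$, replaces each vertex of a Max Cut instance by a *row* of $k/2$ copies. A local search first repairs a given $k$-coloring until no row repeats a color. A computation with Hamming distances then shows that a random color defines a good cut, and this cut is converted into a canonical $k$-coloring. Odd $k$ requires a second reduction, whose proof is omitted there. With the constants stated for that reduction, the bound for odd $k$ comes out as $1/(34k)$.

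Guruswami and Sinop [GS13] adapted the construction to obtain a bound of about $1/(33k)$ that holds even on $k$-colorable graphs. They start from 3-coloring and use three interlocking copies of the construction. Their analysis avoids the repair step by charging the colors missing from a row to its monochromatic edges. It uses the Cauchy–Schwarz inequality, a second round of random choices, and a separate reduction when 3 does not divide $k$.

Later work has improved the constants. Austrin, O'Donnell, Tan, and Wright [AOTW14] reached about $1/(17k)$ by supplying a new hardness result for 3-coloring to the reduction of [GS13]. Ni [Ni26] obtained better bounds for $3\le k\le 20$, by methods that give order $1/k^2$ for large $k$. Khot, Kindler, Mossel, and O'Donnell [KKMO07] proved the asymptotically tight bound $(1-o(1))/k$ under the Unique Games Conjecture, and a proof of that conjecture appears in a recent preprint [Ope26a].

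Our aim is a simpler proof of the theorem of [KKLP97], and we claim no record for the constant. We show that, for every $k\geq 2$:

- There is an explicit map $G\mapsto H$ such that the least monochromatic weight of a $k$-coloring of $H$ is exactly $2\lfloor k/2\rfloor$ times the least number of uncut edges of $G$.
- Consequently, it is NP-hard to approximate Max $k$-Cut with any constant relative error below $1/(25.5(k-1))$.

Several ingredients are borrowed. The rows, the idea of letting each color define a cut, and the use of an extra vertex for odd $k$ come from [KKLP97]. For even $k$, our graph is theirs with the weights between rows doubled. Charging missing colors to monochromatic edges comes from [GS13]. Extra vertices placed inside gadgets also appear in [Ni26].

The simplification comes from viewing two adjacent rows, together with the extra vertex if there is one, as a single $k$-clique. With our weights, counting the colors in this clique bounds from below its monochromatic weight by the number of cuts that fail to separate the two rows. This is inequality (2) below, and it holds for an arbitrary coloring. Summing it over the edges completes the analysis. No recoloring, canonical form, analytic inequality, or second reduction is needed.

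Section 2 fixes notation and states the hardness result for Max Cut. Section 3 contains the proof.

## 2 Definitions

Let $F$ be a graph of total edge weight $w(F)$. A *$k$-coloring* of $F$ is an arbitrary assignment of at most $k$ colors to its vertices. For a coloring $c$, let $\mathrm{mono}(F,c)$ be the total weight of the edges whose endpoints have the same color. The *cut-weight* of $c$ is $cw(c,F)=w(F)-\mathrm{mono}(F,c)$. Let $\gamma(F,k)$ be the minimum of $\mathrm{mono}(F,c)$ over all $k$-colorings. The optimum of Max $k$-Cut is then
$$opt_k(F)=w(F)-\gamma(F,k).$$
A random 2-coloring shows that $opt_2(F)\ge w(F)/2$.

A $k$-coloring $c$ has *relative error* $(opt_k(F)-cw(c,F))/opt_k(F)$. An algorithm *approximates with relative error $\epsilon$* if it runs in polynomial time and always returns a solution of relative error at most $\epsilon$.

An *L-reduction* [PY91] from Max Cut to Max $k$-Cut with constants $\alpha,\beta$ consists of two polynomial-time maps. The first sends an instance $G$ to an instance $H$. The second sends any $k$-coloring $c$ of $H$ to a 2-coloring $g$ of $G$. They must satisfy

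- $opt_k(H)\le \alpha\, opt_2(G)$, and
- $opt_2(G)-cw(g,G)\le \beta\,\bigl(opt_k(H)-cw(c,H)\bigr)$.

If $c$ has relative error at most $\epsilon$, these two inequalities show that $g$ has relative error at most $\alpha\beta\epsilon$.

We use the following theorem of Håstad [Hås01], which relies on the gadgets of [TSSW00]. For its unweighted form see [CST01].

**Fact 1** *For every constant $\delta<1/17$, it is NP-hard to approximate Max Cut on simple unweighted graphs with relative error $\delta$.*

## 3 Hardness of Approximating Max k-Cut

Fix $k\ge2$ and put $t=\lfloor k/2\rfloor$. We give an L-reduction from unweighted Max Cut to Max $k$-Cut with
$$\alpha=3t(k-1)\qquad\text{and}\qquad \beta=\frac1{2t}.$$
It yields the following theorem, and hence also the version with 34 in place of 25.5.

**Theorem 1** *For every $k\ge 2$ and every constant $\epsilon<\frac{1}{25.5(k-1)}$, it is NP-hard to approximate Max $k$-Cut with relative error $\epsilon$.*

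**Proof of Theorem 1** We have $\alpha\beta=\frac32(k-1)$. An algorithm with relative error $\epsilon$ therefore approximates Max Cut with relative error $\frac32(k-1)\epsilon<1/17$, which is NP-hard by Fact 1. □

**Remark 1** *The same reduction turns any lower bound $\delta$ for Max Cut into a lower bound $2\delta/(3(k-1))$ for Max $k$-Cut. For instance, the preprint [Ope26b] gives $\delta=0.1214$, which would replace 25.5 by 12.4. Theorem 1 does not depend on that preprint.*

We now construct $H$ from a simple unweighted graph $G=(V,E)$. For each $v\in V$, the graph $H$ has a *row* $R_v=\{v^1,\dots,v^t\}$. It also has a set $Z$ of $k-2t$ further vertices. Thus $Z$ is empty when $k$ is even and is a single vertex when $k$ is odd.

For each edge $uv\in E$, let $K_{uv}$ be the complete graph on the $k$ vertices $R_u\cup R_v\cup Z$. The edges between $R_u$ and $R_v$, called *cross edges*, have weight 2. All other edges of $K_{uv}$ have weight 1.

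The graph $H$ is the sum of these cliques, so an edge lying in several of them receives the sum of its weights. Clearly $H$ can be built in polynomial time, and for every coloring $c$,
$$\mathrm{mono}(H,c)=\sum_{uv\in E}\mathrm{mono}(K_{uv},c).$$

**Lemma 1** *For every 2-coloring $g$ of $G$, there is a $k$-coloring $c$ of $H$ with $\mathrm{mono}(H,c)=2t\cdot\mathrm{mono}(G,g)$.*

**Proof of Lemma 1** Let $g$ take values in $\{0,1\}$. Give $v^i$ the color $i+t\,g(v)$, and give the vertex of $Z$, if there is one, the color $2t+1$. If $g(u)\ne g(v)$, then $K_{uv}$ is properly colored. If $g(u)=g(v)$, its monochromatic edges are the $t$ cross edges $u^iv^i$, which have total weight $2t$. □

**Lemma 2** *Given any $k$-coloring $c$ of $H$, one can find in polynomial time a 2-coloring $g$ of $G$ with $2t\cdot\mathrm{mono}(G,g)\le \mathrm{mono}(H,c)$.*

Before proving Lemma 2, we check that the two lemmas give the L-reduction. Together they imply
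$$\gamma(H,k)=2t\,\gamma(G,2).\tag{1}$$

For the first requirement, note that each clique has weight $\binom k2+t^2$. This equals $t(3t-1)$ for even $k$ and $t(3t+1)$ for odd $k$, so it is at most $t(3k-1)/2$. Using (1) and then $|E|\le 2\,opt_2(G)$, we get
$$
\begin{aligned}
opt_k(H)&\le \frac{t(3k-1)}2\,|E|-2t\bigl(|E|-opt_2(G)\bigr)\\
&=\frac{t(3k-5)}2\,|E|+2t\,opt_2(G)\;\le\;3t(k-1)\,opt_2(G).
\end{aligned}
$$

For the second requirement, take $c$ and $g$ as in Lemma 2. By (1),
$$
\begin{aligned}
opt_2(G)-cw(g,G)&=\mathrm{mono}(G,g)-\gamma(G,2)\\
&\le\frac{\mathrm{mono}(H,c)-\gamma(H,k)}{2t}=\frac{opt_k(H)-cw(c,H)}{2t}.
\end{aligned}
$$

**Proof of Lemma 2** Let $P$ be the set of colors that do not appear on $Z$. Since $|Z|\le1$, we have $|P|=k-|Z|=2t$. Let $C_v$ be the set of colors of $P$ that appear in the row $R_v$. Each $p\in P$ defines a 2-coloring $g_p$ of $G$, with $g_p(v)=1$ if $p\in C_v$ and $g_p(v)=0$ otherwise.

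Fix an edge $uv\in E$. The clique on $R_u\cup Z$ has $t+|Z|$ vertices and uses $|C_u|+|Z|$ colors. A color class with $s$ vertices spans at least $s-1$ edges, so this clique has at least $t-|C_u|$ monochromatic edges. Likewise, the clique on $R_v\cup Z$ has at least $t-|C_v|$ monochromatic edges. These two cliques share no edge. In addition, each color in $C_u\cap C_v$ gives a monochromatic cross edge, of weight 2. Hence
$$
\begin{aligned}
\mathrm{mono}(K_{uv},c)&\ge (t-|C_u|)+(t-|C_v|)+2\,|C_u\cap C_v|\\
&=|P|-|C_u\,\triangle\, C_v|\\
&=\bigl|\{p\in P: g_p(u)=g_p(v)\}\bigr|.
\end{aligned}\tag{2}
$$
Summing over $E$ gives
$$\mathrm{mono}(H,c)\ge\sum_{p\in P}\mathrm{mono}(G,g_p).$$
Let $g$ be the best of the $2t$ colorings $g_p$. □

**Remark 2** *Theorem 1 extends to simple unweighted graphs in the same way as the original theorem. Crescenzi, Silvestri, and Trevisan [CST01] show that an algorithm for unweighted Max $k$-Cut with relative error $\epsilon$ yields, for every $\epsilon'>\epsilon$, an algorithm with relative error $\epsilon'$ for polynomially bounded integer weights. This applies here, since every edge weight in $H$ is either 2 or the degree of a vertex of $G$.*

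## References

[AOTW14] P. Austrin, R. O'Donnell, L.-Y. Tan, and J. Wright. New NP-hardness results for 3-coloring and 2-to-1 label cover. *ACM Transactions on Computation Theory*, 6(1), 2014.

[CST01] P. Crescenzi, R. Silvestri, and L. Trevisan. On weighted vs unweighted versions of combinatorial optimization problems. *Information and Computation*, 167(1):10–26, 2001.

[FJ97] A. Frieze and M. Jerrum. Improved approximation algorithms for MAX k-CUT and MAX BISECTION. *Algorithmica*, 18(1):67–81, 1997.

[GS13] V. Guruswami and A. K. Sinop. Improved inapproximability results for maximum k-colorable subgraph. *Theory of Computing*, 9(11):413–435, 2013. Our description follows Section 2.2 of arXiv:0910.2271.

[Hås01] J. Håstad. Some optimal inapproximability results. *Journal of the ACM*, 48(4):798–859, 2001.

[KKLP97] V. Kann, S. Khanna, J. Lagergren, and A. Panconesi. On the hardness of approximating Max k-Cut and its dual. *Chicago Journal of Theoretical Computer Science*, 1997, Article 2.

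[KKMO07] S. Khot, G. Kindler, E. Mossel, and R. O'Donnell. Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing*, 37(1):319–357, 2007.

[Ni26] Z. Ni. Improved NP-hardness of approximation for Max-3-Cut and for Max-k-Cut with small k. arXiv:2611.01402, 2026.

[Ope26a] OpenAI. The Unique Games Theorem. Preprint, github.com/openai/math, September 2026.

[Ope26b] OpenAI. A direct proof of optimal Max-Cut hardness. Preprint, github.com/openai/math, September 2026.

[PY91] C. H. Papadimitriou and M. Yannakakis. Optimization, approximation, and complexity classes. *Journal of Computer and System Sciences*, 43:425–440, 1991.

[TSSW00] L. Trevisan, G. B. Sorkin, M. Sudan, and D. P. Williamson. Gadgets, approximation, and linear programming. *SIAM Journal on Computing*, 29(6):2074–2097, 2000.
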